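# How many true positives are needed to use near-miss instances?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imbalanced classification; Learning using privileged information; Soft labels; Minimax lower bound

## Abstract

Near-miss instances can stand in for rare positives when they receive suitable soft labels. The known guarantee treats the labeling function as given, although in practice it is chosen with the few true positives. We determine the cost of this choice. Suppose that there are $N$ instances with positive rate $p$, and let $n=Np$. We study $d$-dimensional linear classifiers under the balanced zero-one or ramp loss, for small $p$ and plentiful data (for example, $d\le p^{-1/2}$). To match the guarantee of the best labeling function within a constant factor, the optimal worst-case additional error has order $\sqrt{(\log\log N)/n}$ for sigmoid labels whose temperature ranges over a polynomial factor in $N$. It has order $(\log(1/p)/n)^{1/3}$ for monotone labels and $\sqrt{d/n}$ for arbitrary labels. Each rate is capped at $\min\{1,\sqrt{d/n}\}$. The lower bounds hold for every learner, even when a label with no bias on the positive class exists. We also give a heavy-tailed example in which sigmoid labels approach chance performance at every temperature, while our learner has vanishing excess error.

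## 1. Introduction

A river gauge may record only a handful of floods, but it records many days of high water. Such nearly positive instances are a natural resource for imbalanced classification. Tanimoto et al. (2022) formalized their use through a real-valued "positivity" $z$, which is observed only during training and determines the label $y=I(z\ge0)$. Their method replaces $y$ by $\sigma(z/T)$, where $\sigma$ is the sigmoid function and $T$ is a temperature, and then rebalances the classes.

Their excess risk bound consists of a total variation bias and a variance governed by the number of *soft* positives. With a good temperature, it can be small however few true positives there are. The bias is unknown, however, and their experiments select $T$ by cross-validation. They also note that the best labeling function depends on the distribution, and they leave its improvement to future work (their Section 3.3).

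We therefore ask how closely any learner can approach this bound at the best labeling function. The answer depends on the family of functions allowed, and it can be determined up to constant factors.

We make three contributions. First, we prove lower bounds for sigmoid, monotone, and arbitrary labels, for linear classifiers under strong imbalance and plentiful data. Second, we construct a learner that attains all three rates for bounded losses. In particular, it competes with *every* monotone label to accuracy $\varepsilon$ from $O(\log(1/p)/\varepsilon^3)$ positives, regardless of the dimension. Third, we show by an example that going beyond the sigmoid can reduce the excess balanced error from nearly $1/2$ to nearly zero.

## 2. Problem statement

We observe $N$ independent copies of $(x,z)\sim P$, where $N$ is even. Let

$$p=P(z\ge0)\le1/4,\qquad n=Np\ge1,\qquad \lambda=\log(1/p).$$

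Let $P_+$ and $P_-$ be the laws of $x$ in the two classes, and write $\mu f=\int f\,d\mu$. A scoring function $g$ incurs the loss $\ell_g^+(x)$ on a positive and $\ell_g^-(x)$ on a negative. Its balanced risk and its excess risk over a class $\mathcal G$ are

$$L(g)=\tfrac12P_+\ell_g^++\tfrac12P_-\ell_g^-,\qquad \mathcal E(g)=L(g)-\inf_{\mathcal G}L .$$

We use two concrete models on $\mathbb R^d$, both with $\ell_g^+=1-\ell_g^-$.

- **Zero-one model.** $\mathcal G$ contains all $g(x)=w^\top x$, and $\ell_g^-=I(g\ge0)$. Here $L$ is the balanced error rate.
- **Ramp model.** We require $\|w\|_2\le1$ and $\|x\|_2\le\sqrt d$, and set $\ell_g^-=\min\{1,\max\{0,(1+g)/2\}\}$.

A soft label is a measurable function $s:\mathbb R\to[0,1]$. Its effective positive rate is $p_s=\mathbb E s(z)$, and its soft positive class is the law $P_sf=\mathbb E[s(z)f(x)]/p_s$. Our benchmark is

$$U(s)=\mathrm{TV}(P_s,P_+)+\mathrm{TV}(P_{1-s},P_-)+\sqrt{\frac dN\Big(\frac1{p_s}+\frac1{1-p_s}\Big)},\tag{1}$$

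with $U(s)=\infty$ if $p_s\in\{0,1\}$. For $s=\sigma(\cdot/T)$ in the ramp model, this is exactly the bound given by Corollary 4.1.1 and Proposition 4.2 of Tanimoto et al. (2022).

Given a family $\mathcal S$, we seek the smallest remainder for which some learner guarantees

$$\mathbb E\,\mathcal E(\hat g)\le \text{constant}\times\inf_{s\in\mathcal S}U(s)+\text{remainder}$$

for every $P$ with positive rate $p$. Learners know $N,p,d$, may be randomized, and may return any scoring function.

## 3. Learning the soft label

In this section, we describe a learner and compare its task with multiple-source adaptation.

### 3.1. Proposed method

Let $m=N/2$. A weight vector $a\in\mathbb R^m$ on the first half of the sample defines $\mu_a=\sum_{i\le m}a_i\delta_{x_i}$. The label $s$ corresponds to the weights $a(s)_i=s(z_i)/(mp_s)$. Put $\mathcal F=\{\ell_g^\pm:g\in\mathcal G\}$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$.

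The true positives are too few to test all of $\mathcal F$. We therefore use the first half of the sample to find a small set of tests that distinguishes the candidate weightings.

**Algorithm 1.** Learning with an unknown soft label

1. From the first half, build a set $\mathcal A\subset\mathbb R^m$ of candidate weights (Appendix B).
2. Choose a finite $\mathcal F_0\subset\mathcal F$ such that $\|\mu_a-\mu_b\|_{\mathcal F}\le8\|\mu_a-\mu_b\|_{\mathcal F_0}$ for all $a,b\in\mathcal A$ (Lemma B.1).
3. Let $\hat P_+$ be the empirical law of the positives in the second half, or zero if there are none. Choose $\hat a\in\mathcal A$ minimizing $\|\mu_a-\hat P_+\|_{\mathcal F_0}$.
4. With $\hat P_-=\mu_{a(1-y)}$, return $\hat g\in\mathcal G$ minimizing $\frac12\mu_{\hat a}\ell_g^++\frac12\hat P_-\ell_g^-$.

Both minimizations are to within $1/N$. Step 3 is a minimum distance estimate in the tradition of Yatracos (1985). Candidate weights may be signed, and we make no claim of computational efficiency.

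### 3.2. Comparison with multiple-source adaptation

Each value of $z$ can be viewed as a source domain. The closest result is that of Mansour et al. (2021): competing with all mixtures of $k$ sources from $n$ target instances costs $\sqrt{k/n}$, up to logarithmic factors. Wegel et al. (2026) give bounds that adapt to the geometry of finitely many source risks.

Here the sources form a continuum, and the difficulty is set by the constraint on their weights. The lower bound for unconstrained mixtures does not determine it. Discretizing the weights and applying the upper bound of Mansour et al. loses a logarithmic factor for monotone labels and for a bounded temperature range. Step 2 avoids this loss, at the expense of a larger leading constant.

Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) show that adaptation becomes easier when sources are ranked by their relatedness to the target. The bound (1) assumes no such ranking. Positivity orders the *weights*, and the biases of different levels may cancel.

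## 4. Theoretical analysis

In this section, we give matching lower and upper bounds on the remainder.

### 4.1. Setup

Table 1 lists the families and assigns a number $\kappa\ge1$ to each.

**Table 1.** Families of soft labels.

| Family $\mathcal S$ | $\kappa$ |
|---|---|
| $\sigma(\cdot/T)$ with $1\le T\le e^H$, where $H\ge\log N$ | $\log(2+\min\{H,n\lambda\})$ |
| $\sigma(\cdot/T)$ with $T>0$ (written $H=\infty$) | $\log(2+n\lambda)$ |
| All nondecreasing labels | $(n\lambda^2)^{1/3}$ |
| All labels | $d$ |

The corresponding rate is

$$r=\sqrt{\min\{n,d,\kappa\}/n}.\tag{2}$$

Since $n\lambda\ge\log N$, a temperature range with $H\asymp\log N$ gives $\kappa\asymp\log\log N$. For monotone labels, $\sqrt{\kappa/n}=(\lambda/n)^{1/3}$.

The upper bound needs only the following conditions, together with the usual measurability conventions.

**Assumption 1.** Every $f\in\mathcal F$ takes values in $[0,1]$.

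**Assumption 2.** For all points $x_i$, all weights $a_i\ge0$, and independent uniform signs $\xi_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\xi_ia_if(x_i)\Big|\le K\sqrt d\,\|a\|_2 .$$

Both models satisfy these with an absolute constant $K$. For the ramp model, this follows from the contraction inequality (Ledoux & Talagrand, 1991). For the zero-one model, it follows from Dudley's integral and the uniform entropy bound for VC classes (van der Vaart & Wellner, 1996).

### 4.2. Lower bound

**Theorem 4.1** (*Cost of choosing the label*). *Consider either model and any family in Table 1. Let $0<\gamma\le1/2$, and suppose that*

$$p\le\min\{e^{-11},4^{-2/\gamma}\},\qquad \sqrt{d/N}\le p^\gamma r.\tag{3}$$

*There is a finite set of distributions, all with positive rate $p$ and the same law of $(x,z)$ given $z<0$, such that:*

*(a) each of them has a label $s\in\mathcal S$ with $P_s=P_+$ and $U(s)\le3p^{\gamma/2}r$;*

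*(b) every learner has $\mathbb E\,\mathcal E(\hat g)\ge\gamma r/1024$ on at least one of them.*

The proof, in Appendix A, constructs a single population of negatives that can be reweighted into any vertex of a hypercube of possible positive classes. The negatives then carry no information about which vertex is correct.

These problems are favorable in the sense of (1), because $P_s=P_+$ means that $\mathbb E[s(z)\mid x]$ is proportional to $P(y=1\mid x)$. Even so, every learner, including cross-validation, misses the best bound by a factor of order at least $p^{-\gamma/2}$ on one of them.

The second condition in (3) says that data are plentiful. It holds whenever $d\le p^{-(1-2\gamma)}$, since $r\ge n^{-1/2}$. Some such condition is necessary: if $\sqrt{d/N}\ge r$, then $U(s)\ge r$ for every $s$, and the remainder is absorbed into the first term.

### 4.3. Matching upper bound

Let $V(s)=\mathrm{TV}(P_s,P_+)+\sqrt{d/(Np_s)}$, with $V(s)=\infty$ if $p_s=0$. Clearly $V(s)\le U(s)$.

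**Theorem 4.2** (*Attainability*). *Under Assumptions 1 and 2, for each family in Table 1 and every $P$ with positive rate $p$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat g)\le C_K\Big(\inf_{s\in\mathcal S}V(s)+r\Big),$$

*where $C_K$ depends only on $K$.*

The proof is in Appendix B. It rests on the fact that a polynomial curve of degree $D$ needs only polynomially many tests in $D$, whatever the required accuracy. Locally in $1/T$, the sigmoid is well approximated by a polynomial of degree $O(\log N)$. This produces the iterated logarithm.

**Corollary 4.2.1** (*Optimal remainder*). *In either model, let $A\ge C_K$. If (3) holds and $3Ap^{\gamma/2}\le\gamma/2048$, then*

$$\frac{\gamma r}{2048}\le\inf_{\hat g}\ \sup_{P:\,P(z\ge0)=p}\Big\{\mathbb E\,\mathcal E(\hat g)-A\inf_{s\in\mathcal S}U(s)\Big\}\le C_Kr .$$

This follows directly from the two theorems. In this regime, and when $d\ge\kappa$, a small remainder $\varepsilon$ requires order $(\log\log N)/\varepsilon^2$ positives for a polynomial temperature range. It requires order $\log(1/p)/\varepsilon^3$ for monotone labels. For arbitrary labels it requires order $d/\varepsilon^2$, which already suffices for cost-sensitive learning without positivity. Monotonicity alone is thus enough to remove the dimension from the cost of choosing a label.

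### 4.4. Connection to privileged information and density estimation

Positivity is privileged information in the sense of Vapnik and Vashist (2009). Sharoni and Sabato (2023) study capacity limits of privileged empirical risk minimization, whereas Theorem 4.1 concerns all learners. Without side information, Aghbalou et al. (2024) give error bounds in terms of the minority sample size.

The cube root has a classical counterpart. Birgé (1987a, 1987b) obtained a rate of the same form for estimating a bounded decreasing density, and our monotone constructions adapt his geometric partition. The estimation problems differ. We never observe a sample of $z$ from the unknown weighting, since true positives have $z\ge0$ and the weights of interest lie on $z<0$. Those weights are visible only through the unknown conditional law of $x$ given $z$.

## 5. An example with heavy-tailed positivity

We now show that competing with all monotone labels can be worth its cost.

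Let $0<\alpha<1$, $p<q<1$, and $d\ge2$. Let $P(Z>t)=t^{-\alpha}$ for $t\ge1$, and put $z=Z-\theta$ with $\theta=p^{-1/\alpha}$. If $Z>q^{-1/\alpha}$, draw $x$ uniformly from $\sqrt d\,e_1,\dots,\sqrt d\,e_{d-1}$. Otherwise set $x=\sqrt d\,e_d$.

For $s=\sigma(\cdot/T)$, let $\hat g_T$ be any minimizer of the rebalanced loss analyzed by Tanimoto et al. (2022),

$$\sum_{i\le N}\Big\{\frac{s(z_i)}{p_s}\ell_g^+(x_i)+\frac{1-s(z_i)}{1-p_s}\ell_g^-(x_i)\Big\}.\tag{4}$$

**Proposition 5.1** (*Failure of every temperature*). *In either model,*

$$\mathbb E\inf_{T>0}\mathcal E(\hat g_T)\ge\frac12\Big(1-q-\frac{Np^{1-\alpha}}{d-1}-e^{-Nq/(d-1)}\Big).$$

*Algorithm 1 with monotone labels has expected excess risk $O\big(\sqrt{d/(Nq)}+(\lambda/n)^{1/3}\big)$.*

**Proof.** Minimizing (4) amounts to maximizing $\sum_i(s(z_i)-p_s)\ell_g^-(x_i)$. Both models realize all zero-one patterns of $\ell_g^-$ on the $d$ feature points, so the maximization is pointwise.

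The function $F(t)=\sigma((t-\theta)/T)$ is strictly increasing, and it is convex on $[0,\theta]$. Hence, for $0\le t<p\theta$ and every $T$,

$$F(t)-F(0)\le\frac t\theta\big(F(\theta)-F(0)\big)<p\big(F(\theta)-F(0)\big)\le p_s-F(0).$$

An observed feature point whose instances all have $Z<p\theta$ therefore has $\ell_{\hat g_T}^+=1$ at every temperature. The expected number of instances with $Z\ge p\theta$ is $Np^{1-\alpha}$. Each of the first $d-1$ points is unobserved with probability at most $e^{-Nq/(d-1)}$. Since $P_+$ is uniform on these points and $\inf_{\mathcal G}L\le q/2$, the first claim follows.

The monotone label $I(Z>q^{-1/\alpha})$ has $P_s=P_+$ and $p_s=q$. Theorem 4.2 gives the second claim. □

For example, take $\alpha=1/2$, $p=N^{-1/2}$, $q=N^{-1/10}$, and $d=\lceil N^{4/5}\rceil$. The expected excess risk at the best temperature in hindsight tends to at least $1/2$, while that of Algorithm 1 is $O(N^{-1/20})$.

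## 6. Summary

We have determined, up to constants, the worst-case cost of choosing a sigmoid, monotone, or arbitrary soft label for linear classification under condition (3). For the first two families, near-miss instances can pay for the dimension, but true positives must still pay for the choice of label. Our results concern bounded losses and do not optimize constants. An efficient learner with the same rates remains to be found.

## Appendix A. Proof of Theorem 4.1

Let $\kappa_*=nr^2=\min\{n,d,\kappa\}\ge1$, and set

$$k=\max\{1,\lfloor\kappa_*/4\rfloor\},\qquad \varepsilon=\gamma r/128 .$$

Then $\kappa_*/8\le k\le\kappa_*$, $\varepsilon\le1/256$, and $n\varepsilon^2\le k/8$.

We use the $2k$ points $x_{l,b}=b\sqrt d\,e_l$, where $l\le k$ and $b=\pm1$. Let $\nu$ be uniform on them. For $\tau\in\{\pm1\}^k$, define

$$Q_\tau(x_{l,b})=\frac{1+b\varepsilon\tau_l}{2k}.$$

**Lemma A.1** (*One population of negatives for the whole cube*). *There is a law $\Pi$ of $(x,z)$, with $z<0$ and $x\sim\nu$, having the following property. For every $\tau$ there are $s_\tau\in\mathcal S$ and $q_\tau\in[p^\gamma/3,\,p^{\gamma/2}]$ such that*

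$$\mathbb E_\Pi\big[s_\tau(z)I(x=x_{l,b})\big]=q_\tau Q_\tau(x_{l,b})\quad\text{for all }l,b.\tag{A.1}$$

**Proof.** *Monotone labels.* Enumerate the points as $x^{(1)},\dots,x^{(2k)}$, and let $\rho=(1+\varepsilon)/(1-\varepsilon)\le e^{4\varepsilon}$. We have

$$k\varepsilon\le\frac{\gamma\kappa^{3/2}}{128\sqrt n}=\frac{\gamma\lambda}{128},$$

so $\rho^{2k}\le p^{-\gamma/2}$. Thus $\pi_i=2p^\gamma\rho^{i-1}\le1$ for $i\le2k$.

Draw $x\sim\nu$. Given $x=x^{(i)}$, put $z=-i$ with probability $\pi_i$, and $z=-2k-1$ otherwise. Define

$$s_\tau(-i)=kQ_\tau(x^{(i)})\rho^{-(i-1)}.$$

Set $s_\tau=1$ on $[0,\infty)$ and $s_\tau=0$ on $(-\infty,-2k-1]$, and interpolate linearly. Any two masses of $Q_\tau$ have ratio at most $\rho$, so $s_\tau$ is nondecreasing. Substitution gives (A.1) with $q_\tau=p^\gamma$.

*Arbitrary labels.* Use the same construction with $\rho=1$. No bound on $k\varepsilon$ is needed.

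*Sigmoid labels.* Enumerate the cube as $\tau^{(1)},\dots,\tau^{(M)}$, where $M=2^k\le2e^{\kappa/4}$. Assign the temperature $T_j=16^{j-1}$ to $\tau^{(j)}$. These temperatures are allowed when $H$ is finite, because $H\ge\lambda\ge11$ implies

$$M\log16\le2(2+H)^{1/4}\log16\le H.$$

Using $\sqrt\kappa\le e^{\kappa/4}$ and $e^\kappa\le2+n\lambda\le3n\lambda$, we also obtain

$$\varepsilon M\le\frac{\gamma e^{\kappa/2}}{64\sqrt n}\le\frac{\gamma\lambda}{32}.$$

Now put $\rho=1/(1-8\varepsilon)\le\min\{2,e^{16\varepsilon}\}$ and $W_j=p^\gamma\rho^{j-1}$. Then $W_M\le p^{\gamma/2}\le1/4$. Let $\omega_1=W_1$ and $\omega_i=W_i-W_{i-1}$ for $i\ge2$, so that $\omega_i\ge8\varepsilon W_i$ for all $i$.

We place mass $\omega_i$ at $z=\zeta_i=-16^{i-1}/4$, and mass $1-W_M$ at a level $\zeta<\zeta_M$ to be chosen. Write $\varphi(t)=\sigma(-16^t/4)$ and $\eta_j=\sigma(\zeta/T_j)$. The mean soft label at temperature $T_j$ is

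$$q_j=\eta_j(1-W_M)+\sum_i\varphi(i-j)\omega_i .$$

For each $l\le k$, we seek $h_{1l},\dots,h_{Ml}$ such that

$$\sum_i\big(\varphi(i-j)-\eta_j\big)h_{il}=\varepsilon\tau^{(j)}_lq_j\quad(j\le M),\qquad |h_{il}|<\omega_i.\tag{A.2}$$

Consider first the limiting system in which every $\eta_j$ is zero. The function $\varphi$ decreases from $1/2$ to $0$, and

$$\varphi(0)>0.43,\qquad\varphi(1)<0.02,\qquad\sum_{t\ge1}2^t\varphi(t)<0.04.$$

Since $W_{j+t}\le2^tW_j$, it follows that $0.43W_j<q_j<0.54W_j$.

For each $j\ge2$, subtract the original equation $j-1$ from equation $j$. The resulting matrix $B$ has the nonnegative entries

$$B_{1i}=\varphi(i-1),\qquad B_{ji}=\varphi(i-j)-\varphi(i-j+1)\quad(j\ge2),$$

and the $j$th right-hand side has absolute value at most $2\varepsilon W_j$. We have $B_{jj}>0.41$. Telescoping over $i<j$ gives

$$\sum_{i\ne j}B_{ji}\frac{W_i}{W_j}\le\Big(\frac12-\varphi(0)\Big)+\sum_{t\ge1}2^t\varphi(t)<0.11.$$

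For any vector $h$, an index $j$ maximizing $|h_j|/W_j$ therefore satisfies $|(Bh)_j|\ge0.3|h_j|$. Hence $B$ is invertible, and the solution satisfies $|h_{il}|\le(2\varepsilon/0.3)W_i<\omega_i$.

As $\zeta\to-\infty$, every $\eta_j$ tends to zero. Invertibility and strict inequalities persist under small perturbations. We can thus fix a finite $\zeta$ for which (A.2) is solvable for every $l$ and $W_j/3<q_j<W_j$ for every $j$.

Finally, define

$$\Pi(x_{l,b},\zeta_i)=\frac{\omega_i+bh_{il}}{2k},\qquad \Pi(x_{l,b},\zeta)=\frac{1-W_M-b\sum_ih_{il}}{2k}.$$

These masses are nonnegative, their $x$-marginal is $\nu$, and (A.2) gives (A.1). □

We now prove the theorem with the distributions

$$P^\tau=p\,(Q_\tau\otimes\delta_1)+(1-p)\Pi .$$

*Part (a).* Under $P^\tau$ we have $P_+=Q_\tau$ and $P_-=\nu$. For $s=s_\tau$, (A.1) shows that $P_s=Q_\tau$. Also, $p_s=ps(1)+(1-p)q_\tau$, so

$$p^\gamma/4\le p_s\le2p^{\gamma/2}\le1/2.$$

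By (3), the square root in (1) is at most $\sqrt8\,p^{\gamma/2}r$. Writing the marginal law of $x$ in two ways gives

$$P_{1-s}-\nu=\frac{p-p_s}{1-p_s}(Q_\tau-\nu).$$

Since $\mathrm{TV}(Q_\tau,\nu)=\varepsilon/2$, the remaining bias is at most $2p^{\gamma/2}\varepsilon$. Hence $U(s)\le3p^{\gamma/2}r$.

*Part (b).* We use Assouad's method (see Tsybakov, 2009). For any scoring function $g$, put $\Delta_l=\ell_g^-(x_{l,1})-\ell_g^-(x_{l,-1})\in[-1,1]$. Then

$$L(g)=\frac12-\frac{\varepsilon}{4k}\sum_l\tau_l\Delta_l .$$

In both models, $w=d^{-1/2}\sum_{l\le k}\tau_le_l$ is allowed and attains $\Delta_l=\tau_l$. Thus

$$\mathcal E(g)=\frac{\varepsilon}{4k}\sum_l(1-\tau_l\Delta_l).$$

If $\tau$ and $\tau'$ differ only in coordinate $l$, the Kullback–Leibler divergence between the laws of the samples is

$$n\,\frac\varepsilon k\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4n\varepsilon^2}{k}\le\frac12 .$$

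By Pinsker's inequality, their total variation distance is at most $1/2$. For any learner, the average of $\mathbb E(1-\tau_l\Delta_l)$ over these two distributions is consequently at least $1/2$. Averaging over the cube gives an expected excess risk of at least $\varepsilon/8=\gamma r/1024$. □

## Appendix B. Proof of Theorem 4.2

Throughout, $C$ denotes constants depending at most on $K$.

We begin with two lemmas. The first combines two known devices: taking powers to improve a norming constant (Bloom et al., 2012; Barvinok, 2014), and choosing a basis of nearly maximal determinant (see Awerbuch & Kleinberg, 2008).

**Lemma B.1** (*A small set of tests*). *Let $\mathcal A$ be the union of the images of $J$ polynomial maps $\mathbb R^v\to\mathbb R^m$ of degree at most $D$, where $v,D\ge1$. There is $\mathcal F_0\subset\mathcal F$ satisfying Step 2 of Algorithm 1 with*

$$|\mathcal F_0|\le J^2\big(e(D^2+1)\big)^{2v}.$$

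**Proof.** Fix an ordered pair $\Phi,\Phi'$ of the maps. For $f\in\mathcal F$, let

$$\psi_f(u,u')=(\mu_{\Phi(u)}-\mu_{\Phi'(u')})f .$$

This is a polynomial of degree at most $D$ in $2v$ variables, with coefficients bounded uniformly in $f$. Put $t=2vD$. The span of $\{\psi_f^t:f\in\mathcal F\}$ has dimension

$$R\le\binom{tD+2v}{2v}\le\big(e(D^2+1)\big)^{2v}.$$

If $R=0$, any single test suffices. Otherwise, fix coordinates on this span. Choose $f_1,\dots,f_R$ such that $|\det(\psi_{f_1}^t,\dots,\psi_{f_R}^t)|$ is at least half its supremum, which is finite and positive. By Cramer's rule, every $\psi_f^t$ is a linear combination of these $R$ polynomials with coefficients in $[-2,2]$. Hence, pointwise,

$$|\psi_f|\le(2R)^{1/t}\max_j|\psi_{f_j}|,$$

and $(2R)^{1/t}\le\sqrt2\,(e(D^2+1))^{1/D}\le2\sqrt2\,e<8$. Take the union of the tests over all $J^2$ pairs. □

**Lemma B.2** (*Candidate weights*). *Let $\mathcal S$ be the monotone family or a sigmoid family, and suppose that $\kappa<n$. From $z_1,\dots,z_m$ one can construct $\mathcal A$ as in Lemma B.1, with $\log J+v\log(2D)\le C\kappa$, such that every $s\in\mathcal S$ with $p_s\ge p/2$ satisfies*

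$$\mathbb E\inf_{a\in\mathcal A}\|a-a(s)\|_1\le C\sqrt{\kappa/n}.$$

**Proof.** We will use $\mathbb E\|a(s)\|_1=1$ and $mp_s\ge n/4$.

*Monotone labels.* Sort the first half of the sample by decreasing $z$, and put $\delta=\sqrt{\kappa/n}<1$. Define $t_0=0$ and $t_{j+1}=t_j+\lceil\delta(n+t_j)\rceil$. Since $n+t_j\ge n(1+\delta)^j$, at most $1+2\lambda/\delta=1+2\kappa$ of these numbers lie in $[0,m]$.

Let $\mathbf 1_u$ have ones in its first $u$ coordinates and zeros elsewhere. Take $\mathcal A$ to be the span of the vectors $\mathbf 1_{t_j}$ with $t_j\le m$. Then $J=D=1$ and $v\le1+2\kappa$.

The coordinates of $a(s)$ are nonincreasing, so $a(s)=\sum_uc_u\mathbf 1_u$ with

$$c_u\ge0,\qquad\sum_uc_u=a(s)_1\le4/n,\qquad\sum_uuc_u=\|a(s)\|_1.$$

Rounding $u$ down to the nearest $t_j$ changes it by at most $\delta(n+u)$. The resulting vector lies in $\mathcal A$ and is within $\delta(4+\|a(s)\|_1)$ of $a(s)$. The expected error is at most $5\delta$.

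*Sigmoid labels with $H\le n\lambda$.* First, $|\sigma(w)|\le2$ for complex $w$ with $|\operatorname{Im}w|\le|\operatorname{Re}w|$. Indeed, if $|\operatorname{Re}w|\le1$, then $e^{-w}$ has positive real part. Otherwise $|1+e^{-w}|\ge1-e^{-1}$.

For every real $z$ and every $\beta_0>0$, the function $\beta\mapsto\sigma(\beta z)$ is therefore holomorphic and bounded by 2 on the disc $|\beta-\beta_0|\le\beta_0/2$. By Cauchy's estimates, its Taylor polynomial $G_z$ of degree $\lceil2\log_2N\rceil$ has error at most $2/N^2$ on $[3\beta_0/4,5\beta_0/4]$.

Cover $[e^{-H},1]$ by $J\le1+2H$ such intervals. For each interval, include the image of $(c,\beta)\mapsto(cG_{z_i}(\beta))_{i\le m}$ in $\mathcal A$. Taking $c=1/(mp_s)$ and $\beta=1/T$ approximates $a(s)$ within $2/(N^2p_s)\le1/n$. Here $v=2$ and $D\le C\log N\le CH$, so $\log J+v\log(2D)\le C\log(2+H)=C\kappa$.

*Sigmoid labels with $H>n\lambda$.* Let $b(T)=(\sigma(z_i/T))_{i\le m}$. Let $b_-(T)$ and $b_+(T)$ be the sums of its coordinates over $z_i<0$ and $z_i\ge0$, respectively. Within each group, all coordinates move in the same direction as $T$ varies. Thus

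$$\|b(T)-b(T')\|_1=|b_-(T)-b_-(T')|+|b_+(T)-b_+(T')|.$$

Partition $[0,m]$ at the points $n((1+1/n)^j-1)$, $j\ge0$. There are at most $1+2n\lambda$ cells, and the cell containing $u$ has length at most $1+u/n$. For each pair of cells visited by $(b_-,b_+)$, choose one representative $T'$ and include the line $\mathbb R\,b(T')$ in $\mathcal A$. Then $v=D=1$ and $J\le(1+2n\lambda)^2$.

Every $T$ has a representative with $\|b(T)-b(T')\|_1\le2+\|b(T)\|_1/n$. After division by $mp_s$, the expected error is at most $9/n$. □

We now prove the theorem. For any fixed label with $p_s>0$, symmetrization, Assumption 2, and $s^2\le s$ give

$$\mathbb E\|\mu_{a(s)}-P_s\|_{\mathcal F}\le2K\sqrt d\;\mathbb E\|a(s)\|_2\le2K\sqrt{\frac d{mp_s}}.$$

Assumption 1 gives $\|P_s-P_+\|_{\mathcal F}\le\mathrm{TV}(P_s,P_+)$. Consequently,

$$\mathbb E\|\mu_{a(s)}-P_+\|_{\mathcal F}\le CV(s),\qquad \mathbb E\|\hat P_--P_-\|_{\mathcal F}\le C\sqrt{d/N}.\tag{B.1}$$

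By Step 4,

$$\mathcal E(\hat g)\le\|\mu_{\hat a}-P_+\|_{\mathcal F}+\|\hat P_--P_-\|_{\mathcal F}+1/N.\tag{B.2}$$

If $\kappa\ge\min\{n,d\}$, take $\mathcal A=\{a(y)\}$, which is ordinary cost-sensitive learning. Then (B.1), (B.2), and $\mathcal E\le1$ give $\mathbb E\,\mathcal E(\hat g)\le C\min\{1,\sqrt{d/n}\}=Cr$. This case includes the family of all labels.

Otherwise $r=\sqrt{\kappa/n}$. Take $\mathcal A$ and $\mathcal F_0$ from Lemmas B.2 and B.1, so that $\log(2|\mathcal F_0|)\le C\kappa$. For every $a\in\mathcal A$, Steps 2 and 3 imply

$$\begin{aligned}
\|\mu_{\hat a}-P_+\|_{\mathcal F}
&\le\|\mu_a-P_+\|_{\mathcal F}+8\|\mu_{\hat a}-\mu_a\|_{\mathcal F_0}\\
&\le17\|\mu_a-P_+\|_{\mathcal F}+16\|\hat P_+-P_+\|_{\mathcal F_0}+8/N.
\end{aligned}\tag{B.3}$$

Condition on the first half and on the number $N'_+$ of positives in the second half. Hoeffding's maximal inequality bounds the conditional expectation of $\|\hat P_+-P_+\|_{\mathcal F_0}$ by $\sqrt{2\log(2|\mathcal F_0|)/(N'_++1)}$. This bound also holds when $N'_+=0$, since it then exceeds 1. The binomial estimate $\mathbb E(N'_++1)^{-1}\le1/((m+1)p)\le2/n$ and Jensen's inequality give

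$$\mathbb E\|\hat P_+-P_+\|_{\mathcal F_0}\le Cr.$$

Fix $s\in\mathcal S$ with $p_s\ge p/2$. Since $\|\mu_a-\mu_{a(s)}\|_{\mathcal F}\le\|a-a(s)\|_1$, Lemma B.2 and (B.1) yield

$$\mathbb E\inf_{a\in\mathcal A}\|\mu_a-P_+\|_{\mathcal F}\le C(V(s)+r).$$

Substitute these estimates into (B.3) and (B.2). As $\sqrt{d/N}\le V(s)$ and $1/N\le r$, we obtain $\mathbb E\,\mathcal E(\hat g)\le C(V(s)+r)$.

Every sigmoid label has $p_s\ge p/2$. A monotone label with $p_s<p/2$ has $V(s)\ge\sqrt{d/n}=V(y)$, and the hard label $y$ is itself monotone. The bound therefore holds for the infimum over all of $\mathcal S$. □
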